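# Distributed Derivative-free Global Optimization over a Network with Sparse Activity: The Exact Exponent for Short Broadcasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of $N$ nodes that wake up independently, $\lambda$ per time-slot on average. An active node plays one of $m$ actions, observes a sample of its local utility, and sends one $B$-bit broadcast, which all other active nodes hear. The global utility takes values in $[0,1]$ and is otherwise arbitrary. We ask how many time-slots are needed to come within $\varepsilon$ of its global maximum. Let $Z$ be Poisson with mean $\lambda$, and fix $\lambda$, $m$, $\varepsilon$ and $r\ge3$ such that
$$\mathbb P(Z>r)<\varepsilon<(1-2^{-\lfloor\log_2m\rfloor})\,\mathbb P(Z\ge r).$$
If $B/\log N\to\infty$ and $B=N^{o(1)}$, the worst-case answer is $N^{2-1/(r-1)+o(1)}$. Local memory and computation are unrestricted, and the algorithm that attains this exponent uses exhaustive search. The lower bound holds for every algorithm and uses no hardness assumption.

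**Index Terms.** Nonconcave optimization, derivative-free learning, sparse network, distributed algorithm, lower bound.

## I. Introduction

We consider a large network in which only a few randomly chosen nodes are awake at any time. The nodes must learn actions that maximize their total utility, using only numerical observations and the broadcasts of nodes that are awake with them. This model is due to Li, Assaad and Zheng [1]. For smooth and strongly concave utilities, they showed that the mean-square distance to the optimum decays as the inverse square root of the number of activations per node.

Concavity is a real restriction. Even the power control example in [1] is not concave, and it is replaced there by an approximation. Without concavity, sparse activity has two opposite effects:

- Few nodes interact at once, so a control center that saw every slot could find a near-optimal profile from $O(N)$ slots (Remark 1).
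- No such center exists. A node sees a fraction $\lambda/N$ of the slots, cannot choose whom it meets, and hears only short messages.

This paper determines how much the absence of a center costs.

### A. Related work

The analysis in [1] belongs to bandit convex optimization [2], [3]. For nonconcave network utilities, Gibbs sampling gives asymptotic global optimality [4], [5]. Fast convergence is known under extra structure, such as semi-anonymous potential games [6]. Gossip protocols can also recover pairwise community structure quickly [7], [8]. To our knowledge, no earlier work determines the dependence on network size for arbitrary utilities.

Our objective resembles a dense constraint satisfaction problem. Our algorithm borrows exhaustive search over a sample [9], block-by-block greedy assignment [10], and the idea of weak regularity [11]. Those methods can query any chosen tuple of variables, which is impossible here.

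Our hard instance is a planted parity problem. Lower bounds for this and related problems are known for statistical queries [12], and for algorithms whose total memory or total communication is restricted [13]–[15]. They do not apply here, because every node has unlimited memory and the network transmits more bits than it observes. From earlier work we take the use of hypercontractivity against short messages [16], the comparison of a node with a test particle [17], and Maurey's sampling argument [18].

### B. Our contribution

We prove two matching bounds for finite action sets and bounded utilities.

1. If slots with more than $r\ge2$ active nodes have limiting probability below $\varepsilon$, then for any $\eta>0$ an $\varepsilon$-optimal profile can be learned in $N^{2-1/(r-1)+\eta}$ slots, with lossless broadcasts of $O(\log N)$ bits (Theorem 1). Hence every fixed accuracy is reachable in subquadratic time.
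2. For $r\ge3$ and one broadcast of $B=N^{o(1)}$ bits per activation, $N^{2-1/(r-1)}/\mathrm{poly}(B,\log N)$ slots are not enough. For some utility, the learned profile is then asymptotically no better than a blind guess on slots with at least $r$ active nodes (Theorem 2).

Thus interactions among three, four or five nodes cost about $N^{1/2}$, $N^{2/3}$ or $N^{3/4}$ activations per node.

Section II gives the model and Section III an example. Section IV presents the algorithm, which is analyzed in Section V. Section VI proves the lower bound. Section VII gives numerical values and Section VIII concludes.

*Table I. Main notations*

| Symbol | Meaning |
|---|---|
| $\mathcal N$, $S_k$ | set of nodes; active nodes in slot $k$ |
| $q_{\rm a}=\lambda/N$ | probability of being active |
| $\mathcal A$, $m$ | action set and its size |
| $\widetilde u_{i,k}$ | observed local utility |
| $G$, $F$ | mean global utility for a given active set; its average |
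| $B$, $K$ | bits per broadcast; number of slots |
| $Z$ | Poisson variable with mean $\lambda$ |

## II. System Model and Assumptions

### A. Network model

Let $\mathcal N=\{1,\dots,N\}$. The parameters $\lambda>0$ and $m\ge2$ are fixed while $N\to\infty$. Each node knows $N$, $\lambda$, its own identity and the slot index.

**Assumption 1.** Each node is active with probability $q_{\rm a}=\lambda/N$, independently across nodes and slots.

### B. Utility functions

Each node $i\in S_k$ plays an action in $\mathcal A$ and observes $\widetilde u_{i,k}\ge0$.

**Assumption 2.** Given the active set $S$ and its actions $\boldsymbol a_S$, the observations are drawn independently of the past from an unknown law that depends on $(S,\boldsymbol a_S)$. Their sum is at most 1.

We write $G(S,\boldsymbol a_S)$ for the mean of this sum. No concavity, smoothness or symmetry is assumed.

**Assumption 3.** After observing, the active nodes broadcast once, simultaneously. A broadcast contains the sender's identity, its observation, and $B$ bits computed from its own history. All active nodes receive it.

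### C. Problem formulation

Let $F(\boldsymbol a)=\mathbb E_S\,G(S,\boldsymbol a_S)$. After $K$ slots, each node outputs an action $\widehat a_i$. The *error* is
$$\max_{\boldsymbol a}F(\boldsymbol a)-\mathbb E\,F(\widehat{\boldsymbol a}).$$
Nodes may randomize and have unlimited memory and computing power. Let $K^*(N,B,\varepsilon)$ be the least $K$ for which some algorithm has error at most $\varepsilon$ for every utility.

## III. Motivating Example

The exact sum-rate of [1], with finitely many power levels, can be capped and rescaled to satisfy Assumption 2. Channel selection with intermodulation is another example, in which three transmitters may conflict although no two of them do.

The extreme form of such an interaction is a parity. Give each node a hidden bit, and reward $r$ active nodes when their binary actions have the same parity as their hidden bits.

A heuristic count predicts the exponent. In $n$ activations, the network can make about $n$ bits common knowledge, enough to inform a fraction $x\approx n/N$ of the nodes. Another node learns its bit when it meets $r-1$ informed nodes, so this fraction becomes about $nx^{r-1}$. It grows only if $n(n/N)^{r-2}>1$, that is, if $n>N^{(r-2)/(r-1)}$. The following sections prove that this count is right.

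## IV. Learning Algorithm

### A. Estimation of marginal utilities

Fix $r\ge2$ and give $\Omega=\mathcal N\times\mathcal A$ the uniform probability measure. Define a symmetric function $T_s$ on $\Omega^s$ to be $G$ when the $s$ nodes are distinct, and 0 otherwise. We also regard $T_s$ as a multilinear form on $L^2(\Omega)$.

Put $x_{\boldsymbol a}(i,c)=m\mathbf 1\{a_i=c\}$ and $p_s=\lambda^s(1-q_{\rm a})^{N-s}/s!$. The part of $F$ due to slots with at most $r$ active nodes, and its marginal utility, are
$$F_r(\boldsymbol a)=\sum_{s=1}^rp_sT_s(x_{\boldsymbol a},\dots,x_{\boldsymbol a}),\qquad h_{\boldsymbol a}=\sum_{s=1}^rs\,p_sT_s(\cdot,x_{\boldsymbol a},\dots,x_{\boldsymbol a}).$$

Each node will express an estimate of $h_{\boldsymbol a}$ as a short formula in unknown signs attached to a few seed nodes. Fix $0<\eta<1/(r-1)$ and set
$$\beta=\frac{r-2}{r-1}+\eta,\qquad Q=\lceil N^\beta\rceil,\qquad D=\lceil1/\eta\rceil+1.$$

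To *announce* a packet, all nodes that know it rebroadcast it during a window of $O(N\log N)$ slots. While $j$ nodes know it, a slot informs another node with probability at least a constant times $j(N-j)/N^2$. The usual tail bound for sums of geometric variables gives failure probability at most $N^{-2}$. We make $O(Q)$ announcements, so we may ignore failures.

A *pass of order $s$* uses the complete $(s-1)$-ary tree of depth $D$ and fresh randomness.

- Node 1 draws $Q$ distinct *seeds* uniformly and announces them one by one.
- Every node draws a uniform action, which it plays throughout the pass. It also draws a *role*, which is a uniform non-root vertex of the tree.
- A seed whose role is a leaf holds a *certificate*, consisting of its identity and action. Holders broadcast their roles and certificates.
- There are $D$ phases of $NQ$ slots. In phase $h<D$, a node whose role $v$ has height $h$ waits for the first slot in which the other active nodes are exactly one holder for each child of $v$. It then draws a bit in $\{0,1\}$ with mean $\sum_j\widetilde u_{j,k}$. Its certificate consists of its identity, its action, this bit and the certificates received.
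- In phase $D$, every node does the same with $v$ equal to the root, and stores the result separately as its *root certificate*.

For $s=1$ the tree is a single root, and a node waits for a slot in which it is alone. Every certificate has $O(\log N)$ bits.

**Proposition 1.** *Up to $o(1)$ in total variation, uniformly over utilities, the root certificate of node $i$ has the following law. The root carries $i$ and a uniform action. The other vertices carry independent uniform elements of $\Omega$. Given these, the bits are independent, and the bit of a vertex has mean $T_s(\text{vertex},\text{children})$.*

*Proof.* See Appendix A. ∎

### B. Learning algorithm

Split $\mathcal N$ into $J$ blocks of size at most $\lceil N/J\rceil$. Reserve $R$ passes of each order $s\le r$ for each block.

A *hypothesis* $\theta$ assigns a sign to every combination of a pass, a leaf, a seed of that pass and an action. There are $2^{O(Q)}$ hypotheses. The value $\mathrm{val}_\theta$ of a certificate is the product of its bits and the signs of its leaves. A missing certificate has value 0. Using the passes of its block, node $i$ can compute
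$$\widehat h^\theta(i,c)=\sum_{s=1}^r\frac{s\,p_sM_s}{R}\sum_{\text{passes of order }s}m\,\mathbf 1\{i\text{ played }c\}\,\mathrm{val}_\theta(\text{root certificate of }i).\tag{1}$$
Here $M_1=1$ and $M_s=m^{(s-1)/2}M(s,D,\delta)$, with $M$ from Proposition 2 below. Let $a_i^\theta$ be the first maximizer of $\widehat h^\theta(i,\cdot)$. The constants $J,\delta,R$ and $C'$ are chosen in Section V.

> **Algorithm 1**
>
> 1. Run all $JrR$ passes.
> 2. Repeat the following trial $C'Q$ times. In one slot, the active nodes play fresh uniform actions and broadcast them with their root certificates. If $1\le|S|\le r$, the first active node draws a bit $y$ with mean $\sum_j\widetilde u_{j,k}$. It announces $y$ with these actions and certificates.
> 3. For every $\theta$, each node computes the average $\widehat F(\theta)$ over trials of $m^{|S|}y\,\mathbf 1\{\text{the actions played equal }\boldsymbol a_S^\theta\}$. A trial with no announcement contributes 0.
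> 4. Node $i$ outputs $a_i^{\widehat\theta}$, where $\widehat\theta$ is the first maximizer of $\widehat F$.

## V. Convergence to the Global Optimum

We must show that some hypothesis is good, although the signs sit $D$ levels below the root. A *tree function* of depth 0 is a map $\Omega\to\{\pm1\}$. A tree function of depth $h+1$ is $T_s(\cdot,g_2,\dots,g_s)$, where each $g_j$ has depth $h$. Let $\mathcal C_h$ be the convex hull of the tree functions of depth $h$.

**Proposition 2.** *For $s\ge2$, $D\ge1$ and $\delta>0$, there is a constant $M=M(s,D,\delta)$, independent of $N$ and the utility, with the following property. If $\|x\|_2\le1$, then $\|T_s(\cdot,x,\dots,x)-Mg\|_2\le\delta$ for some $g\in\mathcal C_D$.*

*Proof.* See Appendix B. ∎

**Proposition 3.** *For every $\varepsilon'>0$ there are $J,\delta,R$ such that, uniformly over utilities,*
$$\mathbb E\max_\theta F_r(\boldsymbol a^\theta)\ge\max F_r-\varepsilon'-o(1).$$

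*Proof.* See Appendix C. ∎

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $r\ge2$, $\varepsilon>\mathbb P(Z>r)$ and $\eta>0$. There is a constant $C$ such that, for $B\ge C\log N$ and large $N$,*
$$K^*(N,B,\varepsilon)\le N^{2-1/(r-1)+\eta}.$$

*Proof.* Given the certificates, $\widehat F(\theta)$ averages $C'Q$ independent variables in $[0,m^r]$ with mean $F_r(\boldsymbol a^\theta)$. There are $2^{O(Q)}$ hypotheses. Hoeffding's inequality therefore gives $\mathbb E\max_\theta|\widehat F(\theta)-F_r(\boldsymbol a^\theta)|\le\varepsilon'$ for a large constant $C'$.

Since $0\le F-F_r\le\mathbb P(Z>r)+o(1)$, the error is at most $\mathbb P(Z>r)+3\varepsilon'+o(1)$. This is below $\varepsilon$ for small $\varepsilon'$. The algorithm uses $O(NQ\log N)$ slots and packets of $O(\log N)$ bits. Running it with a smaller $\eta$ absorbs the logarithm. ∎

**Remark 1.** A control center could apply step 3 to all $m^N$ profiles. By the same inequality, it would need only $O(N)$ slots.

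## VI. Optimal Convergence Rate

**Theorem 2.** *Suppose Assumptions 1–3 hold. Let $r\ge3$, $\ell=\lfloor\log_2m\rfloor$, $L=\lceil\log_2N\rceil$ and $B=N^{o(1)}$. If*
$$K\le N^{2-1/(r-1)}(B+L)^{-2\ell-20r},\tag{2}$$
*then every algorithm, even with shared randomness, has error at least $(1-2^{-\ell})\mathbb P(Z\ge r)-o(1)$ for some utility.*

We first set up the proof. Throughout, $N$ is large.

**The instance.** Let $\mathbb H=\mathbb F_2^\ell$, with characters $e_c(x)=(-1)^{c\cdot x}$. Fix a surjection $a\mapsto\bar a$ from $\mathcal A$ to $\mathbb H$, and draw independent uniform *labels* $\sigma_i\in\mathbb H$. Each active node observes $1/|S|$ if $|S|\ge r$ and $\sum_{j\in S}(\bar a_j+\sigma_j)=0$. Otherwise it observes 0.

**Simplifications.** Our bounds are uniform over algorithms, so we may fix the algorithm's random choices. We may also take $K$ to be the largest integer satisfying (2). Put $n=\lceil2\lambda K/N\rceil\ge N^{1/4}$. Let nodes ignore slots with more than $L$ active nodes, and stop recording after $n$ slots. With probability $1-o(1)$, this changes nothing.

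Next, let each active node send its identity, its action, and its $B$ bits for each of the $L+1$ possible observations. Tell the active nodes the sum $\sum_{j\in S}\sigma_j$ whenever $|S|\ge r$. They can then simulate the original algorithm.

A message now lies in $\mathcal M=\{0,1\}^b$, where $b=(B+L)^2$. It is a fixed function of the time, the sender's identity and its earlier records. We extend this function arbitrarily to all possible lists of records. The action in the message at time $K+1$ is the output.

**The ghost.** Fix a run of the network. A *ghost* is an extra listener with a uniform identity $i$ and an independent uniform label. In each slot, with probability $q_{\rm a}$, it meets a fresh random set $S'$ distributed as an active set. It records the messages that the nodes of $S'\setminus\{i\}$ would send in that slot. If there are at least $r-1$ such nodes, it also records the sum of their labels and its own. It follows the same recording and message rules as node $i$, but nobody hears it. A *blind ghost* has its sums replaced by independent uniform elements of $\mathbb H$.

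Let $\mu_k$, $\mu_k'$ and $\mu_k^0$ be the laws of the message at time $k$ of a uniformly chosen real node, the ghost and the blind ghost. Define the signed measure
$$\chi_{k,c}(f)=\frac1N\sum_ie_c(\sigma_i)\,f(\text{message of node }i\text{ at time }k),$$
and define $\chi'_{k,c}$ likewise for the ghost. We write $\|f\|_\mu$ for the $L^2(\mu)$ norm and $\upsilon$ for the uniform law on $\mathcal M$.

**Description length.** For a function $H$ of one or more messages, let $\mathrm{len}(H)$ be the length of the shortest program that prints a positive multiple of $H$. The program may consult the message rule, but not the run. Up to scaling, fewer than $2^{x+1}$ functions have length at most $x$. Set
$$n_*=N^{\frac{r-2}{r-1}},\quad P_0=b^3n_*,\quad P=b^5P_0,\quad\alpha^2=\frac{b^{10}n_*}{N},\quad p=\lceil\alpha^{-2}\rceil,\quad A=100.$$
Then $\alpha\to0$ and $n,p\le n_*$. By (2),
$$\gamma:=\big((2b)^\ell n\big)^{1/2}(A\alpha)^{r-2}\to0.\tag{3}$$

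**Lemma 1.** *With probability $1-o(1)$, for all $k\le K+1$, all $c\in\mathbb H$ and all $f$ with $\mathrm{len}(f)\le2P$,*
$$|\chi_{k,c}(f)-\chi'_{k,c}(f)|\le\alpha\|f\|_{\mu_k+\mu_k'+\alpha^2\upsilon},\tag{4}$$
$$\mu_k'(f^2)\le3\mu_k(f^2)+\alpha^2\|f\|_\infty^2.\tag{5}$$

*Proof.* See Appendix D. ∎

**Proposition 4.** *On the event of Lemma 1, for all $t\le K+1$, all $c\ne0$ and all $f$ with $\mathrm{len}(f)\le P$,*
$$|\chi_{t,c}(f)|\le\tfrac12A\alpha\|f\|_{\mu_t}.\tag{6}$$

*Proof.* See Appendices E and F. We trace a correlation with a label back to products of $r-1$ earlier correlations. Each backward step lengthens the description of the test, so a direct induction does not close. However, after $\mathrm{poly}(b)$ steps the remaining terms are small enough that we can sum over all values of the messages involved. This removes the original test from their description. ∎

*Proof of Theorem 2.* Apply (6) at time $K+1$ to $f=e_c(\bar a)$, where $a$ is the action in the message. With probability $1-o(1)$, the output profile $\boldsymbol a$ satisfies $N^{-1}\sum_ie_c(\bar a_i+\sigma_i)=O(\alpha)$ for every $c\ne0$. Now
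$$F(\boldsymbol a)=2^{-\ell}\sum_{c\in\mathbb H}\mathbb E_S\Big[\mathbf 1\{|S|\ge r\}\prod_{i\in S}e_c(\bar a_i+\sigma_i)\Big].$$
Given $|S|=s\ge r$ and $c\ne0$, the product has mean $O(\alpha+s^2/N)$. Hence $F(\boldsymbol a)=2^{-\ell}\mathbb P(Z\ge r)+o(1)$. A profile with $\bar a_i=\sigma_i$ attains $\mathbb P(Z\ge r)+o(1)$. Averaging over the labels completes the proof. ∎

Theorems 1 and 2 give the main result.

**Theorem 3.** *Suppose Assumptions 1–3 hold, $B/\log N\to\infty$ and $B=N^{o(1)}$. If $r\ge3$ and*
$$\mathbb P(Z>r)<\varepsilon<(1-2^{-\lfloor\log_2m\rfloor})\,\mathbb P(Z\ge r),$$
*then $K^*(N,B,\varepsilon)=N^{2-1/(r-1)+o(1)}$.*

Every $0<\varepsilon<\mathbb P(Z\ge3)$ that is not a tail probability of $Z$ is covered once $m$ is large enough.

**Remark 2.** Consider only utilities that vanish when more than $r$ nodes are active. Then the same exponent holds for every $0<\varepsilon<(1-2^{-\ell})\mathbb P(Z=r)$. Indeed, $F=F_r$ in Theorem 1, and the instance of Theorem 2 can pay only when $|S|=r$.

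**Remark 3.** Theorem 2 also holds with the random packet losses of [1], since nodes can discard packets themselves. Theorem 1 is proved only for lossless reception.

## VII. Numerical Illustration

Table II evaluates Theorem 3 for $m=16$ and $\lambda=2.5$, the load used in the first simulations of [1]. The endpoints are rounded inward. These are asymptotic exponents, not simulation results.

*Table II. Slots needed, up to a factor $N^{o(1)}$*

| Accuracy $\varepsilon$ | $r$ | $K^*$ |
|---|---|---|
| 0.243 to 0.427 | 3 | $N^{3/2}$ |
| 0.109 to 0.227 | 4 | $N^{5/3}$ |
| 0.043 to 0.102 | 5 | $N^{7/4}$ |
| 0.015 to 0.039 | 6 | $N^{9/5}$ |

## VIII. Conclusion

For bounded utilities, finite action sets and one short broadcast per activation, we have found the exponent of distributed global optimization in the accuracy ranges of Theorem 3. It depends only on the size of the largest active sets that matter at the required accuracy.

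Algorithm 1 establishes this exponent, but it is not practical: its constants are large and it searches $2^{O(Q)}$ hypotheses. For fixed $m$, the gaps between the accuracy ranges remain open. So does the exponent when active nodes may exchange several rounds of messages within a slot.

## Appendix

### A. Proof of Proposition 1

The case $s=1$ is immediate, so let $s\ge2$. Put $\epsilon_h=\max(0,1-\beta-h\eta)$. We claim that, with probability $1-o(1)$, every role of height $h<D$ has at least a constant times $N^{1-\epsilon_h}$ holders. For leaves, this follows from the choice of $Q$.

Suppose the claim holds at height $h$. A node whose role has height $h+1$ succeeds in a given slot with probability at least a constant times $N^{-1-(r-1)\epsilon_h}$. We have $(r-2)\epsilon_h\le\beta-\eta$. So within $NQ$ slots, the node succeeds with probability at least a constant times
$$\min(1,N^{\beta-(r-1)\epsilon_h})\ge N^{-\epsilon_{h+1}}.$$
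Two nodes with the same role cannot succeed in the same slot, so their successes are negatively correlated. Chebyshev's inequality proves the claim at height $h+1$.

Since $\epsilon_{D-1}=0$, each node obtains a root certificate with probability $1-o(1)$. Its non-root vertices carry distinct nodes, because their roles differ. For each child of the root, node $i$ uses a uniform holder other than itself. A certificate names $O(1)$ nodes, so it names $i$ with probability $O(1/N)$ on average over $i$. By symmetry, for each fixed $i$, all identities are distinct with probability $1-o(1)$.

The choice of identities is invariant under permutations of $\mathcal N$ and ignores actions and observations. Given that the identities are distinct, they are therefore uniform, and the actions are independent and uniform. Different vertices use different slots, so Assumption 2 gives the law of the bits. Finally, $O(1)$ independent uniform identities are distinct with probability $1-O(1/N)$. ∎

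### B. Proof of Proposition 2

Write $T=T_s$. Each $\mathcal C_h$ is compact, convex and symmetric. By multilinearity, $T(\cdot,g_2,\dots,g_s)\in\mathcal C_{h+1}$ whenever all $g_j\in\mathcal C_h$. Define
$$|w|_h=\max_{g\in\mathcal C_h}\langle w,g\rangle,\qquad|w|_*=\max_{\|x_j\|_2\le1}T(w,x_2,\dots,x_s).$$
We show by induction on $h$ that for every $\delta>0$ there is $\tau=\tau(s,h,\delta)>0$ such that
$$\|w\|_2\le1\text{ and }|w|_h\le\tau\quad\Longrightarrow\quad|w|_*\le\delta.\tag{7}$$
For $h=0$ this holds because $|w|_*\le\|w\|_1=|w|_0$.

Assume (7) at depth $h$, and take the $\tau$ that corresponds to $\delta/s$. Given $\|x_j\|_2\le1$, let $x_j'$ be the projection of $x_j$ onto $\tau^{-1}\mathcal C_h$. Then
$$\langle x_j-x_j',\,g/\tau-x_j'\rangle\le0\qquad\text{for all }g\in\mathcal C_h.$$
Taking $g=0$ shows that $x_j'$ and $x_j-x_j'$ have norm at most 1. For general $g$, we then get $|x_j-x_j'|_h\le\tau$. Hence $|x_j-x_j'|_*\le\delta/s$.

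Replacing one argument at a time and using the symmetry of $T$ gives
$$\|T(\cdot,x_2,\dots,x_s)-T(\cdot,x_2',\dots,x_s')\|_2\le\delta.$$
The second function lies in $\tau^{1-s}\mathcal C_{h+1}$. This proves the proposition for $D=h+1$. It also gives $|w|_*\le\delta+\tau^{1-s}|w|_{h+1}$ when $\|w\|_2\le1$. Since $\delta$ is arbitrary, (7) holds at depth $h+1$. ∎

### C. Proof of Proposition 3

Here $C$ denotes constants that depend only on $\lambda,m,r$. Let $\boldsymbol a^0$ maximize $F_r$. We choose $\theta$ at random, block by block. Let $\boldsymbol a^j$ equal $\boldsymbol a^\theta$ on the first $j$ blocks and $\boldsymbol a^0$ elsewhere.

Condition on $\boldsymbol a=\boldsymbol a^{j-1}$, which is independent of the passes of block $j$. For each $s\ge2$, apply Proposition 2 to $x_{\boldsymbol a}/\sqrt m$. This gives a random tree function $g_s$ of depth $D$ with
$$\|T_s(\cdot,x_{\boldsymbol a},\dots,x_{\boldsymbol a})-M_s\,\mathbb Eg_s\|_2\le C\delta.$$
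Set $g_1=T_1$. For each pass of order $s$, draw an independent copy of $g_s$. Use its leaf functions, restricted to the seeds, as the signs of that pass.

Let $\widehat h$ be (1), computed for all nodes from the passes of block $j$. By Proposition 1, each term of the inner sum has mean $\mathbb Eg_s(i,c)+o(1)$. These terms are independent and bounded by $m$. With $M_*=\max_sM_s$, it follows that
$$\mathbb E\|\widehat h-h_{\boldsymbol a}\|_1\le C(\delta+M_*/\sqrt R)+o(1).$$

The difference $\Delta=x_{\boldsymbol a^j}-x_{\boldsymbol a}$ satisfies $\|\Delta\|_1\le4/J$ and $\|\Delta\|_\infty\le m$. The greedy choice gives $\langle\widehat h,\Delta\rangle\ge0$. Multilinear expansion yields
$$F_r(\boldsymbol a^j)-F_r(\boldsymbol a)\ge\langle h_{\boldsymbol a},\Delta\rangle-C/J^2\ge-m\|\widehat h-h_{\boldsymbol a}\|_1-C/J^2.$$
The expected loss over all blocks is at most $C/J+CJ(\delta+M_*/\sqrt R)+o(1)$. Choose $J$, then $\delta$, then $R$. ∎

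### D. Proof of Lemma 1

The *state* of a node consists of its identity, label and records. Let $\pi_k$ and $\pi_k'$ be the laws of the state after slot $k$ of a uniform real node and of the ghost.

Consider the disc
$$\mathbb D=\{(u,v):(u+1)^2+(v+1)^2\le2\}\subset\{u+v\le0\}.$$
Suppose a random point of $\mathbb D$ has mean $(\bar u,\bar v)$, and its first coordinate has variance $V$. The mean is at squared distance at most $2-V$ from the center, so
$$(\bar u+V/3,\ \bar v)\in\mathbb D.\tag{8}$$

Call a pair $(u,v)$ of functions of the state *admissible* if it takes values in $\mathbb D$. Put $\Lambda=N/(6L)$ and
$$X_k(u,v)=\exp\big(\Lambda\pi_k(u)+\Lambda\pi_k'(v)\big),\qquad Y_k=\sup\mathbb E\,X_k(u,v),$$
where the supremum is over deterministic admissible pairs. We use $e^x\le1+x+x^2$ for $|x|\le1$.

At time 0, node $i$ contributes a factor of at most $\exp(\frac\Lambda N(\bar u+\frac\Lambda NV+\bar v))$, with means and variance taken over its label. By (8), this factor is at most 1. Hence $Y_0\le1$.

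For slot $k$, condition on the past. Let $\zeta$ list the messages and labels of a random set $S'$, or be a null symbol if $|S'|>L$. It ranges over a fixed set of at most $2^{3bL}$ values. Conditionally on being active, a real node and the ghost both update their state $\xi$ in law by the same fixed map $\xi\mapsto\xi\oplus\zeta$.

Write $\Delta_\zeta u(\xi)=u(\xi\oplus\zeta)-u(\xi)$. At most $L$ real nodes change state, and $|\Delta_\zeta u|\le3$. The exponential inequality and Cauchy–Schwarz give
$$\mathbb E\big[e^{\Lambda\pi_k(u)}\mid\text{past}\big]\le\exp\Big(\Lambda\pi_{k-1}\big(u+q_{\rm a}\mathbb E_\zeta[\Delta_\zeta u+(\Delta_\zeta u)^2/6]\big)\Big).$$
Also $\pi_k'(v)=\pi_{k-1}'(v+q_{\rm a}\mathbb E_\zeta\Delta_\zeta v)$. Define
$$u_\zeta=u+\tfrac12\Delta_\zeta u+\tfrac1{12}(\Delta_\zeta u)^2,\qquad v_\zeta=v+\tfrac12\Delta_\zeta v.$$
This pair is admissible, by (8) applied to two equally likely points. The preceding bounds give
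$$\mathbb E[X_k(u,v)\mid\text{past}]\le X_{k-1}(u,v)^{1-2q_{\rm a}}\Big(\sum_\zeta X_{k-1}(u_\zeta,v_\zeta)\Big)^{2q_{\rm a}}.$$
By Hölder's inequality, $Y_k\le2^{6bLq_{\rm a}}Y_{k-1}$. Thus $Y_k\le2^{3bLn}\le2^P$ for all $k\le K$.

If $|\varphi|\le1$, then $(\varphi-\varphi^2,-\varphi-\varphi^2)$ is admissible. Markov's inequality shows that
$$(\pi_k-\pi_k')(\varphi)\le(\pi_k+\pi_k')(\varphi^2)+\alpha^2/9\tag{9}$$
fails with probability at most $2^Pe^{-\Lambda\alpha^2/9}\le2^{-4P}$. The same holds for any fixed real $\varphi$. Indeed, its truncation $\bar\varphi$ to $[-1,1]$ satisfies $\bar\varphi^2+|\varphi-\bar\varphi|\le\varphi^2$.

Normalize $\|f\|_\infty=1$. Taking $\varphi=-f^2/2$ in (9) gives (5). For (4), note that the norm $\|f\|$ on its right side lies in $[\alpha2^{-b/2},2]$. Take $\varphi=\pm s\,e_c(\text{label})f$, where $s$ ranges over $O(b)$ powers of two. One of these lies between $\alpha/(3\|f\|)$ and twice that value, and it gives (4). Altogether we use (9) at most $2^{3P}$ times, so a union bound completes the proof. ∎

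### E. Two useful lemmas

From now on the run is fixed. All expectations refer to auxiliary sampling.

Let $\omega$ consist of the ghost's identity and its records before slot $k$, with the sums removed. Let $I$ be the set of recorded slots that carry a sum, so $|I|\le n$. The ghost's message is a function $z_\omega(y)$ of the sums $y\in\mathbb H^I$. Expand
$$f(z_\omega(y))=\sum_{w\in\mathbb H^I}\widehat f_\omega(w)\,e_w(y).$$
The *level* $|w|$ is the number of nonzero entries of $w$. The ghost's label is independent of $\omega$, so
$$\chi'_{k,c}=\mathbf 1\{c=0\}\,\mu_k^0+\Gamma_{k,c}+E_{k,c}.\tag{10}$$
The three signed measures on the right collect level 0, levels 1 to $b-1$, and levels at least $b$.

A *form* is a function $H:\mathcal M^d\to\mathbb R$, with $d\ge0$. Each argument has a time $k$ and a character $c\ne0$, and is either *open* or *closed*.

| Argument | Signed measure | Reference measure | Factor |
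|---|---|---|---|
| open | $\chi_{k,c}$ | $\mu_k$ | $A\alpha$ |
| closed | $\chi_{k,c}-\Gamma_{k,c}$ | $\mu_k+\mu_k'+\alpha^2\upsilon+\lvert E_{k,c}\rvert$ | $3\alpha$ |

The value $\langle H\rangle$ is the integral of $H$ against the product of the signed measures. The *weight* $W(H)$ is the $L^2$ norm of $H$ under the product of the reference measures, multiplied by all the factors. When an open argument of time $k$ is selected, $W^0$ denotes the weight with $\mu_k^0$ in place of $\mu_k$ for that argument. A *pair* $(H,\rho)$ consists of two forms with the same arguments and $|H|\le\rho$.

**Lemma 2.** *Let $H:\mathcal M^d\to\mathbb R$ with $d\le b^5$. Let $\phi_1,\dots,\phi_d$ be signed measures, where $|\phi_i|\le\nu_i$ and $|\phi_i|$ has mass $v_i$. Suppose $|\phi_i(f)|\le\kappa_i\|f\|_{\nu_i}$ whenever $\mathrm{len}(f)\le\mathrm{len}(H)+dP_0$. Then*
$$\Big|\int H\,d\phi_1\cdots d\phi_d\Big|\le\|H\|_{\nu_1\otimes\dots\otimes\nu_d}\prod_i(\kappa_i^2+v_i\alpha^2)^{1/2}.$$

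*Proof.* We may assume $v_1>0$. Draw $z_1,\dots,z_p$ independently from $|\phi_1|/v_1$, and put
$$H'(\boldsymbol z)=\frac{v_1}p\sum_j\mathrm{sgn}(\phi_1(z_j))\,H(z_j,\boldsymbol z).$$
Then $\mathbb EH'(\boldsymbol z)=\phi_1(H(\cdot,\boldsymbol z))$. Adding the squared mean and the variance gives
$$\mathbb EH'(\boldsymbol z)^2\le(\kappa_1^2+v_1/p)\,\|H(\cdot,\boldsymbol z)\|_{\nu_1}^2.$$
Both $H'$ and $H(\cdot,\boldsymbol z)$ have length at most $\mathrm{len}(H)+P_0$. Apply induction on $d$ to $H'$ and take expectations. ∎

Below, $\mathcal E$ denotes a finite sum with nonnegative coefficients.

**Lemma 3.** *Let $(H,\rho)$ be a pair with a selected open argument of time $k$, and let $c\in\mathbb H$.*

*(a) If that argument is integrated against $\Gamma_{k,c}$ instead, the value of $H$ becomes a sum $\mathcal E\langle H'\rangle$ over pairs $(H',\rho')$. In each pair, the argument is replaced by at most $rb$ open arguments with times below $k$. The maps $H\mapsto H'$ and $\rho\mapsto\rho'$ are linear and, up to scaling, are described by $P_0/2$ bits. Moreover,*
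$$\mathcal EW(H')\le W^0(H)/A,\qquad\mathcal EW(\rho')\le W^0(\rho)/A.$$

*(b) For each $z\in\mathcal M$, we have $E_{k,c}(\mathbf 1_z)=\mathcal E\langle H'\rangle$ with $\mathcal EW(H')\le2^{-b}\alpha^2$. Each $H'$ has length at most $P_0$ and at most $rb$ arguments, all open and with times below $k$.*

*Proof.* In each slot of $I$, mark a uniform ordered $(r-1)$-tuple of the nodes that the ghost meets. Fix $w$. Condition on all of the ghost's randomness except the marked tuples in slots $s$ with $w_s\ne0$. Call this information the *context*. Only its recorded slots matter, and they take $O(nLb)$ bits to describe.

Given the context, the tuples are independent. Each is uniform among tuples of distinct nodes that avoid at most $L$ identities. Their joint density with respect to independent uniform nodes is a constant at most 2 times an indicator. This indicator is a function of the messages, since messages contain identities.

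The product $e_c(\text{ghost's label})\,e_w(y)$ is a sign fixed by the context, times $e_{w_s}(\sigma_i)$ for each marked node $i$ in each slot $s$. So the conditional contribution of $w$ is the value of
$$H'=\pm\,\text{density}\cdot\sum_zH(z,\cdot)\,\widehat{\mathbf 1_z}{}_{,\omega}(w).$$
Its new open arguments are the marked messages, with times $s$ and characters $w_s$. Define
$$\rho'=\text{density}\cdot\sum_z\rho(z,\cdot)\,\big|\widehat{\mathbf 1_z}{}_{,\omega}(w)\big|.$$
The operator $\mathcal E$ sums over $w$ and averages over contexts.

We use the Bonami–Beckner inequality [19, Ch. 9]. For an indicator $g$ of mean $\pi$ on a binary cube and $0\le\delta\le1$, it states that
$$\sum_w\delta^{\mathrm{wt}(w)}\widehat g(w)^2\le\pi^{2/(1+\delta)},$$
where $\mathrm{wt}$ is Hamming weight. Here $\mathrm{wt}(w)\le\ell|w|$. Take $\delta=1/b$, and let $\pi_z$ be the probability that $z_\omega(y)=z$ for uniform $y$. Concavity gives $\sum_z\pi_z^{1-2/b}\le4$. By Cauchy–Schwarz,
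$$\sum_{|w|=j}\Big(\sum_z\rho(z,\cdot)\big|\widehat{\mathbf 1_z}{}_{,\omega}(w)\big|\Big)^2\le4b^{\ell j}\sum_z\pi_z\,\rho(z,\cdot)^2.$$

The average of $\pi_z$ over $\omega$ is $\mu_k^0(z)$, and each $\omega$ has at most $(2^\ell n)^j$ indices of level $j$. A second use of Cauchy–Schwarz shows that level $j$ contributes at most
$$\big(8(2b)^{\ell j}n^j\big)^{1/2}(A\alpha)^{j(r-1)-1}W^0(\rho)\le3\gamma^jW^0(\rho)$$
to $\mathcal EW(\rho')$. Summing over $j$ and using (3) gives the bound for $\rho$. Taking $\rho=|H|$ gives the bound for $H$.

For (b), group the indices of level at least $b$ by the slot $s$ of their $b$-th nonzero entry. Sum over all entries after $s$. What remains are level-$b$ coefficients of the function in which the sums after $s$ are frozen at their actual values. These values belong to the context, so the same construction applies, with $\rho=1$. The total weight over all $s$ is at most $3KA\alpha\gamma^b\le2^{-b}\alpha^2$. ∎

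### F. Proof of Proposition 4

We use induction on $t$, assuming (6) at all times below $t$. Every form below has times at most $t$ and $O(b^4)$ arguments.

#### 1) Direct bounds

Lemma 2 and the induction hypothesis give $|\langle H'\rangle|\le W(H')$ for the forms in Lemma 3(b). Hence $|E_{k,c}|$ has mass at most $\alpha^2$ for all $k\le t$ and all $c$.

By (10), the signed measure of a closed argument is $\chi_{k,c}-\chi'_{k,c}+E_{k,c}$. It is dominated by its reference measure and has total variation at most 3. By (4) and Cauchy–Schwarz, it satisfies the hypothesis of Lemma 2 with $\kappa=2\alpha$, for lengths up to $2P$. Lemma 2 therefore gives
$$|\langle H\rangle|\le W(H)\tag{11}$$
in each of two cases:

- (i) all arguments are closed, and $\mathrm{len}(H)\le3P/2$;
- (ii) all open arguments have times below $t$, and $\mathrm{len}(H)\le P/2$.

#### 2) One backward step

Let $(H,\rho)$ be a pair with $\mathrm{len}(H)\le5P/4$ and $\mathrm{len}(\rho)\le P/4$. Select an open argument $z$ with the latest time, say $k$, and let $c$ be its character. Write $\boldsymbol z$ for the other arguments.

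Draw $p$ independent uniform real nodes, with messages $z_1,\dots,z_p$ at time $k$. Put
$$\tau_\rho(\boldsymbol z)=\max_i\rho(z_i,\boldsymbol z),\qquad\tau_H(\boldsymbol z)=\max_i|H(z_i,\boldsymbol z)|.$$
In a *plain step*, $z$ is *heavy* if $\rho(z,\boldsymbol z)>\tau_\rho(\boldsymbol z)$. In a *fine step*, $z$ is also heavy if $|H(z,\boldsymbol z)|>\tau_H(\boldsymbol z)$. Set
$$H^\circ=H\,\mathbf 1\{z\text{ is not heavy}\},\qquad\rho^\circ=\min(\rho,\tau_\rho).$$
Then $|H^\circ|\le\rho^\circ$. Bounding a maximum by a sum gives
$$\alpha^2\,\mathbb E\tau_\rho(\boldsymbol z)^2\le2\|\rho(\cdot,\boldsymbol z)\|_{\mu_k}^2,\tag{12}$$
and the same holds for $H$.

We now write $\langle H\rangle=\mathcal E\langle H'\rangle$, with three kinds of successor pairs $(H',\rho')$.

*Heavy part.* To integrate $H-H^\circ$ in $z$, draw one more node, with message $z_0$, and symmetrize over the $p+1$ nodes. This gives
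$$H'(\boldsymbol z)=\frac1{p+1}\sum_{i=0}^pe_c(\text{label}_i)\,H(z_i,\boldsymbol z)\,\mathbf 1\{z_i\text{ is heavy relative to the others}\}.$$
At most two terms are nonzero, so we take $\rho'=\frac2{p+1}\max_{0\le i\le p}\rho(z_i,\cdot)$. Then $\mathbb E\|\rho'\|^2\le4\alpha^2\|\rho\|^2$. One factor $A\alpha$ has disappeared, so the expected weight is at most $2W(\rho)/A$.

*Closed part.* Take $(H^\circ,\rho^\circ)$ with the argument $z$ closed. By (5), the squared norm of $\rho^\circ(\cdot,\boldsymbol z)$ under the new reference measure is at most $4\|\rho(\cdot,\boldsymbol z)\|_{\mu_k}^2+3\alpha^2\tau_\rho^2$. By (12), the expected weight is at most $3\sqrt{10}\,W(\rho)/A\le10W(\rho)/A$.

*Expanded part.* Integrate $H^\circ$ against $\Gamma_{k,c}$ and apply Lemma 3(a) to $(H^\circ,\rho^\circ)$.

Adding the three parts gives
$$\mathcal EW(\rho')\le\big(12W(\rho)+\mathbb EW^0(\rho^\circ)\big)/A.\tag{13}$$
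In a fine step, $|H^\circ|\le\min(|H|,\tau_H)$. The same estimates then give
$$\mathcal EW(H')\le\big(12W(H)+\mathbb EW^0(H^\circ)\big)/A.\tag{14}$$
The choices made in one step take at most $P_0$ bits to describe, and $\rho'$ does not depend on $H$.

It remains to bound $W^0$. If $|g|\le\tau$ and $\mathrm{len}(g)\le2P$, then (5) and (10) give
$$\mu_k^0(g^2)\le3\mu_k(g^2)+2\alpha^2\tau^2+|\Gamma_{k,0}(g^2)|.\tag{15}$$
Take $g=\rho^\circ(\cdot,\boldsymbol z)$ and $\tau=\tau_\rho(\boldsymbol z)$. Lemma 3(a) and case (ii) of (11) yield
$$|\Gamma_{k,0}(g^2)|\le\alpha\|g^2\|_{\mu_k^0}\le\tfrac12\alpha^2\tau^2+\tfrac12\mu_k^0(g^2).$$
Thus $\mu_k^0(g^2)\le6\mu_k(g^2)+5\alpha^2\tau^2$. By (12) and (13),
$$\mathbb E\big[W^0(\rho^\circ)^2\big]\le16W(\rho)^2,\qquad\mathcal EW(\rho')\le W(\rho)/4.\tag{16}$$

#### 3) A bound in terms of $\rho$

For $1\le j\le b+1$, say that a pair has *rank $j$* if it has at most $jrb$ arguments and
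$$\mathrm{len}(\rho)\le jP_0,\qquad\mathrm{len}(H)\le P+j^2P_0.$$
We claim that every such pair satisfies
$$|\langle H\rangle|\le W(\rho).\tag{17}$$

If no argument is open, use case (i) of (11). Otherwise, put $d=2rb^2$, which bounds the number of arguments. Apply $bd$ rounds of plain steps, stopping each branch when it has no open argument. Lengths grow by $O(b^3P_0)=o(P)$, and the number of arguments stays $O(b^4)$. By (16) and case (i), the stopped branches contribute at most
$$\sum_{h\ge1}4^{-h}W(\rho)=W(\rho)/3.$$

A surviving pair $(H',\rho')$ has no open argument of time $t$, because the latest arguments were removed first. For fixed $\rho$, plain steps are linear in $H$. Write $H$ as a combination of the at most $2^{bd}$ forms $\rho\mathbf 1_{\boldsymbol x}$, one for each value $\boldsymbol x$ of its arguments, with coefficients in $[-1,1]$.

The image of each $\rho\mathbf 1_{\boldsymbol x}$ along the branch is bounded by $\rho'$. Its description does not involve $H$, so its length is $o(P)$. Case (ii) gives $|\langle H'\rangle|\le2^{bd}W(\rho')$. By (16), the surviving branches contribute at most $2^{bd}4^{-bd}W(\rho)\le W(\rho)/2$. This proves (17).

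#### 4) A bound in terms of $H$

We show by downward induction on $j$ that every pair of rank $j$ satisfies
$$|\langle H\rangle|\le W(H)+2^{j-b-1}W(\rho).\tag{18}$$
For $j=b+1$, use (17). If no argument is open, use case (i) of (11).

Otherwise let $j\le b$, put $\delta=2^{j-b}$, and apply a fine step. Its successors have rank $j+1$, since $\mathrm{len}(H')\le\mathrm{len}(H)+\mathrm{len}(\rho)+P_0$.

Fix $\boldsymbol z$ and the samples, and put
$$g=H^\circ(\cdot,\boldsymbol z),\quad\tau=\tau_H(\boldsymbol z),\quad X=\|g\|_{\mu_k^0},\quad Y=\|\rho^\circ(\cdot,\boldsymbol z)\|_{\mu_k^0}.$$
Apply Lemma 3(a) to the pair $(g^2,\tau\rho^\circ(\cdot,\boldsymbol z))$. The resulting pairs also have rank $j+1$, because the scalar $\tau$ does not affect length. Applying (18) to them gives
$$|\Gamma_{k,0}(g^2)|\le\alpha\tau(X+\delta Y)\le\alpha^2\tau^2+\tfrac12X^2+\tfrac12\delta^2Y^2.$$
By (15),
$$X^2\le6\mu_k(g^2)+6\alpha^2\tau^2+\delta^2Y^2.$$

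Integrate over $\boldsymbol z$ and the samples. By (12) and (16), $\mathbb EW^0(H^\circ)\le5W(H)+4\delta W(\rho)$. So (14) gives $\mathcal EW(H')\le(W(H)+\delta W(\rho))/4$. Applying (18) to the successors and using (16), we obtain
$$|\langle H\rangle|\le\mathcal EW(H')+\delta\,\mathcal EW(\rho')\le\tfrac14W(H)+\tfrac\delta2W(\rho).\tag{19}$$
This implies (18) at rank $j$.

#### 5) End of the induction

Let $\mathrm{len}(f)\le P$, and let $\tau$ be the largest value of $|f|$ on the real messages at time $t$. Then $\tau\le\sqrt N\|f\|_{\mu_t}$. Let $H$ be $f$ truncated to $[-\tau,\tau]$, and let $\rho\equiv\tau$.

The truncation is described by naming one message. So $(H,\rho)$ is a pair of rank 1, with one open argument of time $t$ and character $c$. By (19),
$$|\chi_{t,c}(f)|=|\langle H\rangle|\le A\alpha\|f\|_{\mu_t}\big(\tfrac14+2^{-b}\sqrt N\big)\le\tfrac12A\alpha\|f\|_{\mu_t}.$$
This is (6) at time $t$. ∎

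## References

[1] W. Li, M. Assaad and S. Zheng, "Distributed derivative-free learning method for stochastic optimization over a network with sparse activity," arXiv:2104.09387.

[2] A. Flaxman, A. Kalai and H. B. McMahan, "Online convex optimization in the bandit setting: gradient descent without a gradient," *SODA*, 2005.

[3] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," *COLT*, 2013.

[4] L. P. Qian, Y. J. Zhang and M. Chiang, "Globally optimal distributed power control for nonconcave utility maximization," arXiv:1101.0204.

[5] S. Zhou, X. Wu and L. Ying, "Distributed power control and coding-modulation adaptation in wireless networks using annealed Gibbs sampling," arXiv:1108.5472.

[6] H. Borowski and J. Marden, "Fast convergence in semi-anonymous potential games," arXiv:1511.05913.

[7] L. Becchetti et al., "Average whenever you meet: opportunistic protocols for community detection," arXiv:1703.05045.

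[8] F. Mallmann-Trenn, C. Musco and C. Musco, "Eigenvector computation and community detection in asynchronous gossip models," arXiv:1804.08548.

[9] S. Arora, D. Karger and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *STOC*, 1995.

[10] O. Goldreich, S. Goldwasser and D. Ron, "Property testing and its connection to learning and approximation," *J. ACM*, 1998.

[11] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

[12] V. Feldman, W. Perkins and S. Vempala, "On the complexity of random satisfiability problems with planted solutions," *STOC*, 2015.

[13] S. Garg, P. K. Kothari and R. Raz, "Time-space tradeoffs for distinguishing distributions and applications to security of Goldreich's PRG," arXiv:2002.07235.

[14] C.-N. Chou, A. Golovnev, M. Sudan, A. Velingker and S. Velusamy, "Linear space streaming lower bounds for approximating CSPs," arXiv:2106.13078.

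[15] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," arXiv:2204.07526.

[16] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf, "Exponential separations for one-way quantum communication complexity, with applications to cryptography," *STOC*, 2007.

[17] A.-S. Sznitman, "Topics in propagation of chaos," *École d'Été de Probabilités de Saint-Flour XIX*, Springer, 1991.

[18] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[19] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
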